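# Exact Algorithms and Crossing Bounds for Degree-restricted MST in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often an *optimum* degree-restricted spanning tree of $n$ points in $\mathbb R^k$ can be forced to cross a recursive dissection of space. The dimension is fixed, each point has its own degree bound, and the aspect ratio is arbitrary. If all bounds are at least 3, then $O(n^{1-1/(77k)})$ crossings per separator suffice, and the problem can be solved exactly in time $2^{O(n^{1-1/(80k)})}$ on a real RAM. This holds even though the packing property behind exact algorithms for Euclidean TSP fails for degree-3 trees, as we show for $k\ge23$.

If the bound 2 is allowed as well, the worst-case number of crossings is $\Theta(n/\log n)$ for every $k\geq 3$. For this case we give an exact algorithm with running time $2^{O(n\log\log n/\log n)}$, and a reduction from 3SAT with $m$ clauses to instances with $O(m\log m)$ points in $\mathbb R^3$ and bounds in $\{2,3\}$.

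## 1 Introduction

An instance of the *degree-restricted MST problem* consists of $n$ distinct nodes in $\mathbb R^k$ and a bound $b(v)\ge 2$ for each node $v$. We seek a shortest spanning tree in which every $v$ has degree at most $b(v)$. In the plane the problem is NP-hard when all bounds are 3 (Papadimitriou and Vazirani [14]) and when all are 4 (Francke and Hoffmann [10]). Fekete et al. [8] studied approximations for individual bounds. See Bojikian et al. [7] for exact algorithms in general graphs.

Arora and Chang [2] gave a quasipolynomial approximation scheme for uniform bounds. They modify an optimum tree until it crosses a $1/3:2/3$-tiling rarely. Their key tool is a Crossing Lemma, which is a statement about the optimum tree itself. It concerns *rearrangeable paths*, the short paths leading from an edge down to a node of spare degree, and says that only polylogarithmically many long ones can start at edges crossing a given segment. Its proof uses the fact that rounding leaves only $O(\log n)$ length scales.

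We ask what remains true when we may neither round the instance nor modify the tree. *How often must the optimum tree itself cross a tiling, and does low dimension help us find it?*

For the salesman problem, which corresponds to all bounds being 2, the answer is known. Optimum tours have the *packing property*: only $O(1)$ edges of length at least $s$ meet a ball of radius $s$. Kann [12] and Smith and Wormald [15] derived subexponential algorithms from it, and de Berg et al. [4] reached time $2^{O(n^{1-1/k})}$. See Marx and Sidiropoulos [13] and [4] for lower bounds. In the plane, optimum degree-restricted trees are noncrossing, so planar separators are available. For $k\ge3$ we know of no earlier sublinear separator bound for these trees, and no algorithm with running time $2^{O(n^{1-\delta})}$. We prove the following for fixed $k$, with running times on a real RAM.

* **Bounds at least 3.** The optimum tree crosses each separator of some tiling $O(n^{1-1/(77k)})$ times, and can be found in time $2^{O(n^{1-1/(80k)})}$. The salesman argument cannot be reused: for $k\geq23$, an optimum degree-3 tree can have $\Omega(n^{1/7})$ long edges through one ball.
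* **Bounds at least 2.** The number of crossings is $O(n/\log n)$, which is tight for $k\geq3$. The tree can be found in time $2^{O(n\log\log n/\log n)}$. Conversely, 3SAT with $m$ clauses reduces to instances in $\mathbb R^3$ with $O(m\log m)$ nodes and bounds in $\{2,3\}$.
* **Polynomial aspect ratio.** Here time $2^{O(n^{1-1/k}\log^{1+1/k} n)}$ suffices whenever all bounds are at least 2.

Thus low dimension gives a polynomial saving in the exponent if all bounds are 2, and also if all are at least 3. For a mixture of 2 and 3 it gives no such saving, unless 3SAT can be solved in time $2^{O(m^{\gamma})}$ for some $\gamma<1$. Under the Exponential Time Hypothesis (ETH), our reduction even excludes time $2^{o(n/\log n)}$. Recently announced SAT algorithms have put ETH in doubt (see [3]), so we state the result as a reduction. The crossing bounds are unconditional.

The bounds have a common explanation. Suppose many long edges leave a small ball in nearly the same direction. A path that continues one of them can widen its angle to the others by only a constant factor per edge, and it cannot stop while they pass close by. Separating $K$ such paths therefore takes $\Omega((\log K)/k)$ edges per path. A path with $h$ edges costs $h$ nodes if the bound 2 is allowed. Otherwise it must branch at every step, and costs about $2^h$ nodes.

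## 2 Degree-Restricted MST

The dimension $k\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $k$. Logarithms are binary. The *aspect ratio* $\Delta$ is the largest internode distance divided by the smallest.

We use the $1/3:2/3$-*tilings* of [1, 2], with a different stopping rule. Start from a smallest axis-parallel cube containing the nodes. Cut every box that contains two or more nodes by a *separator*. This is a cross-section that is perpendicular to a longest side, lies in its middle third, and contains no node. A tree is *$r$-friendly* if at most $r$ of its edges meet any one separator.

**THEOREM 1 (STRUCTURE THEOREM FOR OPTIMUM TREES)** *Let $T$ be an optimum tree for an instance whose bounds are all at least 2. Let $r$ be any of the following:*

*(a) $n/\log n$;*

*(b) $n^{1-1/(77k)}$, provided all bounds are at least 3;*

*(c) $n^{1-1/k}\log^{1/k}(2\Delta)$.*

*Then the part of $T$ inside any ball of radius $\rho$ has length $O(\rho r)$, and $T$ is $O(r)$-friendly with respect to some $1/3:2/3$-tiling.*

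### 2.1 Dynamic Programming Algorithm

As in [4], we work on a real RAM with square roots.

**THEOREM 2** *If $r\le n$ is as in Theorem 1, an optimum tree can be found in time $2^{O(r\log(2n/r))}n^{O(1)}$.*

Cases (a), (b) and (c) give the running times stated in the introduction. In case (a) we cannot afford to guess the crossing edges, since there may be $2^{\Theta(n)}$ choices. We guess only their endpoints, and handle connectivity by the rank-based method.

We need the following from Bodlaender, Cygan, Kratsch and Nederlof [6, Lemma 3.6 and Theorem 3.7]. Let $\mathcal A$ be a family of weighted partitions of a set $U$. A subfamily *represents* $\mathcal A$ if, for every partition $q$ of $U$, the two families have the same minimum weight among members that merge with $q$ into a single block. A representing subfamily of size at most $2^{|U|}$ can be found in time $|\mathcal A|2^{O(|U|)}$. Representation is preserved by taking unions, joining two families, adding an edge, and forgetting elements. The method only adds and compares weights.

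PROOF: (Of Theorem 2) A box has $2k$ faces. So for some $r'=O(r)$ with $r'\leq n$, at most $r'$ edges of $T$ have exactly one end in any given box of the tiling. Fix a node $v_0$ and raise its bound by one. The extra unit of degree will stay reserved throughout.

A subproblem consists of:

(a) the nonempty node set $Y$ of an axis-parallel box;

(b) a function $g:Y\to\mathbb Z_{\ge0}$ with $g\le b$ and $1\le\sum g\le2r'+1$, which records reserved degree.

A partial solution is a multigraph on $Y$ with degrees at most $b-g$, each of whose components meets the support $U$ of $g$. It determines a weighted partition of $U$.

If $|Y|=1$ we store the empty graph. Otherwise we form candidates in two ways, where $\mathbf 1_u$ is the indicator function of $u$.

1. Split $Y$ into $Y_1,Y_2$ by an axis-parallel hyperplane, write $g=g_1+g_2$ accordingly, and unite stored solutions for $(Y_1,g_1)$ and $(Y_2,g_2)$.
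2. Add an edge $uv$ to a stored solution for $(Y,g+\mathbf 1_u+\mathbf 1_v)$, provided every component of the result meets $U$.

We store a representing subfamily of the candidates. Subproblems are processed by increasing $|Y|$, and then by decreasing $\sum g$.

Without pruning, this recursion would build $T$ along its tiling. At each separator it unites the two sides and adds the edges between them one at a time. Here $g$ counts the edges of $T$ not yet added, plus the reserved unit. Pruning preserves representation, so the table for the full node set with $g=\mathbf 1_{v_0}$ contains a connected multigraph that obeys the original bounds and costs no more than $T$. It must be an optimum tree.

There are $O(n^{2k})$ sets $Y$ and at most $\binom{n+2r'+1}{2r'+1}$ functions $g$. Each subproblem takes time $2^{O(r)}n^{O(1)}$. □

**REMARK 1** On a Turing machine, rounding distances to multiples of $2^{-t}$ gives a feasible tree within an additive $n2^{1-t}$ of optimum. The time grows by a factor polynomial in $t$ and the input length.

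### 2.2 Proof of Structure Theorem

Root $T$ at any node. In this section all paths are descending paths of $T$. As in [2], a node is *free* if its degree is below its bound. Two paths are *unrelated* if the subtrees hanging from their first edges are disjoint.

The first lemma combines the patching actions of [2] with the usual patching argument for tours [1]. It uses the fact that $j$ points in a ball of radius $\rho$ have a tour of length $O(\rho j^{1-1/k})$ [9].

**LEMMA 3 (PATCHING LEMMA)** *Let $B$ be a closed ball of radius $\rho$. Consider edge-disjoint paths with $m$ edges in total, all but at most $f$ of which end at a free node in $B$. Their total length inside $B$ is $O(\rho(f+m^{1-1/k}))$.*

PROOF: Call a path *closed* if it ends at a free node in $B$, and *open* otherwise. Discard the paths that miss $B$. Trim the others so that their first and last edges meet $B$, keeping their labels. Let $P_i$ run from $s_i$ to $t_i$, with $s_1$ of least depth. Let $W$ consist of all interior nodes of the paths and the last nodes of the closed paths. If $W$ is empty, every path is a single open edge and we are done.

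Delete all edges of the paths, and make $s_i$ the parent of $t_i$ for each open path. Form a salesman path through $W$. Insert it into the edge $s_1t_1$ if $P_1$ is open, and hang it from $s_1$ otherwise.

Only the last nodes of closed paths can gain degree, by at most one, and they were free. Every node except the root has one parent. The node $s_1$ and its ancestors keep their parents. The nodes of $W$, and $t_1$, lead to $s_1$ through the salesman path. The new parent of any other node is one of its old proper ancestors. Hence we have a feasible tree.

The part of $P_i$ outside $B$ consists of an initial segment, a final segment, and *excursions* with both ends in $B$. Take a tour of length $M=O(\rho m^{1-1/k})$ through $W\cap B$ and the ends of all excursions. Add the excursions, and correct parities by duplicating portions of the tour. This gives a closed walk that meets $B$ and visits all of $W$. Its length is at most $2M$ plus the length of the excursions.

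Use this walk to order $W$. By the triangle inequality, the new edges cost at most the length of the paths outside $B$, plus $2\rho f+4\rho+2M$. Since $T$ is optimum, the length inside $B$ is at most $2\rho f+4\rho+2M$. □

Fix an origin. Let $\mathrm{Cone}(z,\alpha)$ consist of the origin and all points at angle at most $\alpha$ from the direction $z$. Put $\lambda=64$.

**LEMMA 4 (CONE LEMMA)** *Let $P,Q$ be unrelated paths, and let $u$ be a node of $P$ other than its first. Let $a$ be a point on an edge of $Q$ whose child endpoint is $c$. Suppose that $a,u,c\in\mathrm{Cone}(z,\alpha)$, that $|a|\le|u|/4$, and that $|c|\ge4|u|$. Then every child $g$ of $u$ lies in $\mathrm{Cone}(z,\lambda\alpha)$. If $\alpha\le1/20$, then $u$ is not free.*

PROOF: If $\alpha>1/20$ then $\lambda\alpha>\pi$, so assume $\alpha\le1/20$. In the triangle $0au$ we have $|a|\le|au|$. So the angle at $u$ is at most the angle at $0$, which is at most $2\alpha$. Hence $u-a\in\mathrm{Cone}(z,3\alpha)$, and likewise $c-a\in\mathrm{Cone}(z,3\alpha)$. The angle $\gamma$ between these two vectors is at most $6\alpha\le0.3$.

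Let $\ell=|au|$, and let $c'$ be the point of the segment $ac$ with $|ac'|=2\ell$. Then
$$\ell+|uc|-|ac|\le |uc'|-\ell=\ell\left(\sqrt{5-4\cos\gamma}-1\right)\le\ell\gamma^2. \tag{1}$$
In particular $|uc|<|ac|$. If $u$ were free, making it the parent of $c$ would give a cheaper feasible tree.

Since $P$ and $Q$ are unrelated, exchanging the parents of $g$ and $c$ gives a tree with the same degrees. Thus $|ug|+|a_0c|\le|uc|+|a_0g|$, where $a_0$ is the parent of $c$. By the triangle inequality this remains true with $a$ in place of $a_0$. Together with (1) it gives
$$\ell+|ug|-|ag|\le\ell\gamma^2 .$$
So $g\ne a$. Let $\beta$ be the angle between $u-a$ and $g-a$. Projecting onto $g-a$ shows that $|ug|\ge|ag|-\ell\cos\beta$. Hence $1-\cos\beta\le\gamma^2$, and $\beta\le\pi\gamma/\sqrt2\le14\alpha$. Both $a$ and $g-a$ now lie in the convex cone $\mathrm{Cone}(z,17\alpha)$, and so does their sum $g$. □

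The next lemma is our replacement for the Crossing Lemma of [2]. Its bound involves neither $n$ nor $\Delta$.

**LEMMA 5 (SCALE-FREE CROSSING LEMMA)** *Let $B$ be a ball of radius $s$. Consider pairwise unrelated paths, each of which meets $B$, has length at least $s$, has at most $h$ edges, and ends at a free node. There are $O(2^{76kh})$ of them.*

The difficulty is that Lemma 4 says nothing when many paths have nodes at about the same distance from the origin. Such paths can fan out together. We therefore use a double induction. In each step, a family of paths either advances by at least one node, or is shown to stay within narrower cones.

PROOF: Put the origin at the center of $B$, and discard the part of each path before its first point in $2B$. What remains has length at least $s$ inside $2B$. At the cost of a factor $h$, assume that all the remaining polygonal lines have the same number of edges, and call this number $h$. Write each as $v_0,v_1,\dots,v_h$. Only $v_0$ may fail to be a node.

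TYPES: Put $\Lambda=\lambda^3=2^{18}$. Let $0\le j\le h$ and $-1\le E\le h$. A subfamily has *type* $(j,E)$ if there are a radius $R$, a direction $z$, and on each of its paths a point $p$ of the segment $v_jv_{j+1}$ (with $p=v_h$ if $j=h$), such that:

(i) $|p|\le R$, and the path has length at least $R/\Lambda^{j+E+2}$ inside the ball of radius $R$;

(ii) $p\in\mathrm{Cone}(z,\lambda^{j-E})$, and $v_i\in\mathrm{Cone}(z,\lambda^{i-E})$ for all $i>j$.

Let $F(j,E)$ be the largest size of such a subfamily, and put $F(j,h+1)=0$. The whole family has type $(0,-1)$ with $R=2s$, since (ii) is then vacuous.

BASE CASE: Suppose $j=h$. All paths end at free nodes in the ball of radius $R$. If there are $K$ of them, Lemma 3 with $f=0$ gives $K\Lambda^{-2h-2}=O((Kh)^{1-1/k})$. Hence $F(h,E)\le F_0$ for some $F_0=O(h^{k-1}\Lambda^{(2h+2)k})$.

NARROWING THE CONE: Now take a family of type $(j,E)$ with $j<h$. Its paths with $|v_{j+1}|\le\Lambda R$ form a family of type $(j+1,E)$, with radius $\Lambda R$. Set them aside.

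On each remaining path, let $p'$ be the point of the segment $pv_{j+1}$ with $|p'|=\Lambda R/8$. Put $\alpha=\lambda^{j+1-E}$. The distance from $p$ to the ray through $v_{j+1}$ is at most $R\min(1,2\alpha)$. By convexity the same holds for $p'$. So the angle between $p'$ and $v_{j+1}$ is at most $8\pi\alpha/\Lambda\le\alpha/(2\lambda^2)$.

By a volume argument, $\mathrm{Cone}(z,\alpha)$ is covered by at most $(1+2\pi\lambda^2)^k\le\Lambda^k$ cones of angle $\alpha/(2\lambda^2)$. Classify the paths by a cone containing $v_{j+1}$. Fix one class $Y$, with axis $z'$. All its paths satisfy
$$p',\,v_{j+1}\in\mathrm{Cone}(z',\lambda^{j-E-1}).$$

FOLLOWING A LEADER: We construct $Y=Y_{j+1}\supseteq\dots\supseteq Y_{h+1}$ so that every path in $Y_t$ satisfies
$$v_i\in\mathrm{Cone}(z',\lambda^{i-E-1})\qquad\text{for } j<i\le\min(t,h). \tag{2}$$
Suppose $t\le h$ and $Y_t$ is nonempty. Let the *leader* $Q$ be a path of $Y_t$ maximizing $|v_t|$, and write $q_i$ for its node $v_i$. We obtain $Y_{t+1}$ by removing the following $t-j+1$ families.

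* The paths with $|v_t|\le\Lambda R$. They have type $(t,E)$, with radius $\Lambda R$.
* For each $i$ with $j<i\le t$, the paths with $|v_t|>\Lambda R$ and $|q_i|/4\le|v_t|\le4|q_i|$. They have type $(t,E)$, with radius $R'=4|q_i|$. Indeed, each has length at least $|v_t|-R\ge R'/32$ inside the ball of radius $R'$.

In both cases we take $p=v_t$, and (ii) is inherited with the *old* direction $z$. The leader itself is removed.

Take a path in $Y_{t+1}$ and put $u=v_t$. The leader's point $p'$ has norm less than $|u|/4$. None of $|q_{j+1}|,\dots,|q_t|$ lies in $[|u|/4,4|u|]$, and $|q_t|\geq|u|$. So two consecutive points $a,c$ of the sequence $p',q_{j+1},\dots,q_t$ satisfy $|a|<|u|/4$ and $|c|>4|u|$. All of $a,u,c$ lie in $\mathrm{Cone}(z',\lambda^{t-E-1})$.

If $t<h$, Lemma 4 now gives (2) for $t+1$. If $t=E=h$, it says that the last node $u$ is not free, so $Y_{h+1}$ must be empty. If $E<h$, then $Y_{h+1}$ has type $(j,E+1)$, witnessed by $\Lambda R/8$, $z'$ and the points $p'$.

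SOLVING THE RECURRENCE: We have shown that
$$F(j,E)\le F(j+1,E)+\Lambda^k\Big(F(j,E+1)+\sum_{t=j+1}^h(t-j+1)F(t,E)\Big).$$
Put $A=8\Lambda^k$. Since $\sum_{i\ge1}(i+1)A^{-i}\le3/A$ and $(1+4\Lambda^k)/A<1$, downward induction on $j+E$ gives $F(j,E)\le F_0A^{2h-j-E}$. The original number of paths is therefore at most
$$hF_0A^{2h+1}=O(h^k\,2^{72kh+6h})=O(2^{76kh}).\qquad\square$$

PROOF: (Of Structure Theorem) Let $B$ be a ball of radius $\rho$, and fix $\sigma\ge1$. An edge is *heavy* if more than $\sigma$ nodes hang from it, and *light* otherwise. The heavy edges form a subtree with at most $n/\sigma$ leaves, so they split into at most $n/\sigma$ paths.

A node that is neither free nor the root has a child. Whenever a light edge enters such a node, link it to the edge entering a child with smallest subtree. This splits the light edges into paths that end at free nodes. Each has at most $h=\sigma$ edges. If all bounds are at least 3, subtree sizes at least halve along these paths, and we may take $h=1+\log\sigma$.

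Let $f$ count the light paths that meet $B$ and end outside $2B$. Each has length at least $\rho$. A maximal subtree of light edges hanging from one light edge contains, with that edge, at most $\sigma$ paths. Paths from different such subtrees are unrelated. So Lemma 5 gives $f=O(\sigma2^{76kh})$. Applying Lemma 3 to $2B$, with the heavy paths and the light paths that meet $B$, we get
$$\mathrm{length}(T\cap B)=O\big(\rho\,(n/\sigma+f+n^{1-1/k})\big). \tag{3}$$

For (a), take $\sigma=\max(1,\log n/(152k))$. For (b), take $\sigma=n^{1/(77k)}$, so that $f=O(\sigma^{76k+1})=O(n/\sigma)$.

For (c), take $\sigma=n$ and bound $f$ differently. Suppose that $f_i$ of the paths counted by $f$ end in $2^{i+1}B\setminus2^iB$, and that these have $m_i$ edges. Each has length at least $2^{i-1}\rho$ inside $2^{i+1}B$, so Lemma 3 gives $f_i=O(m_i^{1-1/k})$. Apart from the node nearest the center of $B$, all nodes have distances from the center within a factor $1+2\Delta$ of one another. So only $O(\log 2\Delta)$ of the $f_i$ are nonzero, and Hölder's inequality gives $f=O(n^{1-1/k}\log^{1/k}(2\Delta))$.

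It remains to build the tiling. A box with longest side $s$ lies in a ball of radius $O(s)$, so it contains a length $O(sr)$ of $T$. A uniformly random cross-section in its middle third meets $O(r)$ edges in expectation, and almost surely contains no node. Choose a separator that does this well, and recurse. The process ends because the nodes are distinct. □

## 3 Mixing the Bounds 2 and 3

**THEOREM 6**

*(a) There is a polynomial-time reduction from 3SAT with $m$ clauses to degree-restricted MST on $O(m\log m)$ integer points in $\mathbb R^3$ with bounds in $\{2,3\}$. It outputs a threshold. The optimum is below the threshold for satisfiable formulas, and exceeds it by at least 1 otherwise.*

*(b) For every $k\ge3$ there are arbitrarily large instances with bounds in $\{2,3\}$ in which, for every optimum tree and every $1/3:2/3$-tiling, some separator meets $\Omega(n/\log n)$ edges.*

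### 3.1 Prices

We certify optimality with node prices, following Held and Karp [11]. Our instances consist of a *cluster* inside the ball of radius 2 about the origin, followed by *outer nodes* $x_1,x_2,\dots$ with $|x_i|=L^i$. Each outer node $x$ has an *aperture* $\beta(x)\in(0,\pi/2]$ and a *price* $\phi(x)=|x|\cos\beta(x)$. Cluster nodes have price 0.

Give the edge $uv$ the *weight* $w(uv)=|uv|+\phi(u)+\phi(v)$. Let $w^*$ be the minimum weight of a spanning tree, ignoring the bounds. Every feasible tree $T$ satisfies
$$\mathrm{length}(T)=w(T)-\sum_v\phi(v)\deg_T(v)\ \ge\ w^*-\sum_v\phi(v)b(v)=:\mathrm{LB}. \tag{4}$$
Equality holds exactly when $T$ has minimum weight and no node of positive price is free.

Fix $0<\mu\le1$ and $L\ge100/\mu^2$. For an outer node $v$ and an earlier node $u$, define the *toll* $\tau(u,v)=|uv|+\phi(u)-|v|$. If $u$ is outer, say that $v$ is *inside* $u$ when the angle between them is at most $\beta(u)-\mu$, and *outside* $u$ when it is at least $\beta(u)+\mu$.

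**LEMMA 7** *A spanning tree has minimum weight if and only if it consists of an MST of the cluster and, for each outer node, one edge to an earlier node of least toll. Tolls from cluster nodes lie in $[-2,2]$. If $v$ is outside $u$, then $\tau(u,v)\ge10$. If $v$ is inside $u$, then $\tau(u,v)\le-10$, and every node earlier than $u$ has toll larger by at least 8.*

PROOF: Cluster edges have weight at most 4, and edges whose later end is $x_i$ have weight in $[L^i/2,3L^i]$. Kruskal's algorithm gives the first claim, and the triangle inequality gives the second.

For outer $u$ at angle $\psi$ from $v$ we have
$$0\le\tau(u,v)-|u|(\cos\beta(u)-\cos\psi)\le|u|/L .$$
Angles in $[0,\pi]$ that differ by at least $\mu$ have cosines differing by at least $\mu^2/5\geq20/L$. So the toll is at least $10|u|/L$ if $v$ is outside $u$, and at most $-10|u|/L$ if $v$ is inside. Nodes earlier than $u$ have toll at least $-2|u|/L$. □

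In particular, if $v$ is inside $u$ and outside every node between them, then every minimum-weight tree joins $v$ to $u$.

### 3.2 Proof of Theorem 6

By the standard linear-size transformation [16], assume that each clause has two or three literals and that each literal occurs at most twice. Add a dummy variable that occurs nowhere. Let $N=O(m)$ be the number of variables, and $C_1,\dots,C_m$ the clauses.

THE CLUSTER: Put $\theta=2\pi/(7N)$ and $s=2\sin(\theta/2)$. Write $[i,t]=(\cos i\theta,\sin i\theta,-ts)$. The cluster contains the *ring* of all points $[i,3]$. For each variable $\ell$ it also contains:

* two *spokes*, $[7\ell,t]$ and $[7\ell+5,t]$ for $t=0,1,2$;
* an *island*, $[7\ell+2,0]$ and $[7\ell+3,0]$.

The nodes with $t=0$ are *sites*, and have bound 2. The other cluster nodes have bound 3.

The shortest edges have length $s$. They form the ring, the spokes attached to it, and the islands. The nearest other nodes to an island are reached by two *rungs* of equal length $2\sin\theta$, namely $[7\ell,0][7\ell+2,0]$ and $[7\ell+3,0][7\ell+5,0]$. So an MST of the cluster consists of all edges of length $s$ except one ring edge, and exactly one rung per variable. A site has spare degree exactly when its rung is absent.

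Associate the two rungs with the two literals of the variable. Give each occurrence of a literal its own site on that literal's rung.

SPECIFICATION OF PARAMETERS: Put $\delta_t=\frac{2\pi}3(\frac23)^{H-t}$ for $1\le t\le H$, where $H=O(\log m)$ is least such that $\delta_1\le\theta/12$. Put
$$\mu=\frac{\delta_1}{8(m+1)},\qquad L=\lceil100/\mu^2\rceil,\qquad\gamma_j=\frac\pi6+2j\mu .$$
Polar angles are measured from the direction $(0,0,1)$.

THE OUTER NODES: For $j=1,\dots,m$ in turn, first add a *hub* $a_j$ with polar angle 0 and aperture $\gamma_j$. Its bound is $|C_j|+1$, or $|C_j|$ if $j=m$. We remove the bound 4 later.

Then, for each occurrence in $C_j$, add a *chain* $y_0,\dots,y_H$ of nodes with bound 2, at the longitude of the occurrence's site $p$.

* For $t\ge1$, the node $y_t$ has polar angle $\pi/6+\delta_t$ and aperture $3\delta_t/4$. Thus $y_H$ has price 0.
* The *head* $y_0$ has aperture $2\delta_1$. Its polar angle $\psi\in[\gamma_j-\mu,\gamma_j+\mu]$ is chosen so that $\tau(a_j,y_0)=\tau(p,y_0)$.

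Such a $\psi$ exists, since by Lemma 7 the difference of these tolls changes sign on the interval. There are $O(m\log m)$ nodes in all.

**CLAIM 1:** *The nodes of least toll are: $y_{t-1}$ for $y_t$ with $t\geq1$; $a_{j-1}$ for $a_j$ with $j\ge2$; all sites for $a_1$; and exactly $p$ and $a_j$ for a head as above.*

PROOF: The angle between $y_0$ and $y_1$ is at most $\delta_1$. For $t\ge1$, the angle between $y_t$ and $y_{t+1}$ is $\delta_t/2$. So each node of a chain after the head is inside its immediate predecessor.

Next, every hub and every head is outside all nodes of earlier chains. Hubs and heads have polar angle at most $\pi/6+\delta_1/4-\mu$. So their angle to a node $y_t$ with $t\ge1$ is at least $3\delta_t/4+\mu$. The angle between a hub and a head is at least $\pi/6$. Two heads have longitudes at least $\theta$ apart, so the angle between them is at least $\sin(\theta/2)\geq\theta/\pi$. Both bounds exceed $2\delta_1+\mu$.

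Finally, $a_j$ is inside $a_{j-1}$, and a head of clause $j$ is outside $a_1,\dots,a_{j-1}$. The cluster nodes nearest to $a_1$ are the sites, and the cluster node nearest to a head is its own site. Now apply Lemma 7. □

**CLAIM 2:** *If the formula is satisfiable, the optimum equals $\mathrm{LB}$. Otherwise it is at least $\mathrm{LB}+\eta$, where $\eta=\Omega(\theta^3)$.*

PROOF: Given a satisfying assignment, omit the rungs of the true literals. In each clause, join the head of one true literal to its site, and the other heads to the hub. Join $a_1$ to a spare site of the dummy variable. With the forced edges, this is a feasible tree of minimum weight in which no node of positive price is free. So (4) is tight.

Conversely, take a feasible tree of minimum weight. The hub $a_j$ has room for only $|C_j|-1$ heads. So some head of $C_j$ is joined to its site, and the rung of that site is absent. Declaring a literal true when its rung is absent satisfies the formula.

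Each edge weight in a minimum-weight tree lies $\Omega(\theta^3)$ below the next larger edge weight. In the cluster the smallest such gap is $2s-2\sin\theta=\Theta(\theta^3)$. For a head or for $a_1$, the non-nearest cluster nodes are farther by $\Omega(\theta^2)$. All other gaps are at least 8. Comparing sorted lists of edge weights, any tree not of minimum weight has weight at least $w^*+\Omega(\theta^3)$. The claim follows from (4). □

REMOVING THE BOUND 4: Replace each hub of bound 4 by coincident twins $a,a'$ of bound 3. Trees that contain all twin edges correspond to feasible trees of the old instance, with the same length. So it suffices to insert a missing edge $aa'$ at no cost.

Let $ax$ be the first edge on the tree path from $a$ to $a'$. If $a'$ is a leaf, replace $ax$ by $aa'$. Otherwise take an edge $a'z$ off that path, and replace $ax,a'z$ by $aa',xz$. In both cases the tree stays feasible, gets no longer, and loses no other twin edge.

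ROUNDING: Moving every node by at most $\eta/(100n)$ preserves a gap of $\eta/2$, and lets us separate the twins. All coordinates are at most $L^n$ in absolute value, so polynomially many bits suffice. The angles $\psi$ can be found by bisection, because $\tau(a_j,y_0)-\tau(p,y_0)$ has derivative at least $L/4-2\geq1$ in $\psi$. We can compute $\mathrm{LB}$ to the same accuracy. Scaling to integers proves (a).

CROSSINGS: For (b), use $m$ two-literal clauses on disjoint variables, without rounding. No twins are needed. The optimum is $\mathrm{LB}$, so every optimum tree has minimum weight. It therefore has at least $m=\Omega(n/\log n)$ edges from the cluster to outer nodes.

In any tiling, the sides of a box are within a factor 3 of one another. For each cluster node, take the first box containing it that has longest side at most 1 or is not subdivided. These boxes have disjoint interiors, have all sides at least $1/3$, and meet the ball of radius 2. So there are $O(1)$ of them. None contains an outer node, so some face of one of them meets $\Omega(m)$ edges. □

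## 4 Lower Bounds for Degree 3

When all bounds are 3, every node of positive price needs two children. The chains of Section 3 must then become binary trees whose branches also avoid one another. With enough dimensions this is possible.

**THEOREM 8 (FAILURE OF PACKING)** *For $k\ge23$ there are arbitrarily large instances with all bounds 3 in which every optimum tree has $\Omega(n^{1/7})$ edges that meet the unit ball and have length greater than 1.*

PROOF: Fix a large $H$. Put $\alpha_t=\frac{5\pi}9(\frac89)^{H-t}$ for $0\le t\le H$, and $K=\lfloor1/\alpha_0\rfloor$. Note that $\alpha_{H-1}<\pi/2<\alpha_H$. The cluster consists of $K$ nodes at the origin. The outer nodes form $K$ complete binary trees of depth $H$, listed one after another in preorder. A node at depth $t$ has aperture $0.9\alpha_t$, so the leaves have price 0.

DIRECTIONS: Fix a plane $\Pi$ through the origin. For the $j$th tree, let $p$ be the unit vector of $\Pi$ with argument $-(j+1)\alpha_0$. A node $u$ at depth $t$ has direction
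$$e_u=\cos\alpha_t\;p+\sin\alpha_t\;\nu_u ,$$
where $\nu_u$ is a unit vector orthogonal to $p$, defined as follows. For the root, $\nu$ is $p$ rotated by $\pi/2$ in $\Pi$, so the root has argument $-j\alpha_0$. The children of $u$ receive the vectors
$$\tfrac23\nu_u\pm\tfrac{\sqrt5}3f_u .$$
Here $f_u$ is a unit vector orthogonal to $\Pi$, to $\nu_u$, and to $\nu_v$ for every sibling $v$ of $u$ or of one of its 18 nearest ancestors. These are at most 22 linear conditions.

We verify strict angle inequalities, and afterwards choose $\mu$ small and $L$ large enough for Lemma 7.

A CHILD IS INSIDE ITS PARENT: Let the parent have depth $t<H$, put $\alpha=\alpha_t<\pi/2$, and let $\psi$ be the angle between parent and child. Then
$$\sin^2\frac\psi2=\sin^2\frac\alpha{16}+\frac16\sin\alpha\,\sin\frac{9\alpha}8\le\Big(\frac{\pi^2}{1024}+\frac3{16}\Big)\sin^2\alpha<0.2\sin^2\alpha<\sin^2(0.45\alpha).$$
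So $\psi<0.9\alpha$.

A NODE IS OUTSIDE THOSE LISTED SINCE ITS PARENT: Let $u$ have depth $t$ and be listed between $v$ and the parent of $v$. Then $v$ is the sibling of $u$ or of an ancestor of $u$. Let $i\le t$ be the depth of $v$.

If $t-i\ge20$, the angle between $u$ and $v$ is at least $\alpha_t-\alpha_i>0.9\alpha_t$. Otherwise $\langle\nu_u,\nu_v\rangle=-\frac19(\frac23)^{t-i}$, and so
$$\langle e_u,e_v\rangle=\cos\alpha_t\cos\alpha_i-\tfrac19\left(\tfrac23\right)^{t-i}\sin\alpha_t\sin\alpha_i .$$
For $t<H$ this is at most $\cos\alpha_t$. For $t=H$ it is negative. This is clear if $i<H$, and for $i=H$ it equals $\cos^2\frac{5\pi}9-\frac19\sin^2\frac{5\pi}9<0$. In each case the angle exceeds the aperture of $u$.

A ROOT IS OUTSIDE ALL EARLIER OUTER NODES: Let $u$ have depth $t$, and let $v$ be the root of a later tree. Then $e_v\in\Pi$, $\langle e_v,p\rangle>0$ and $\langle e_v,\nu_u\rangle\le0$, where $p$ belongs to the tree of $u$. So $\langle e_u,e_v\rangle\le\cos\alpha_t\langle e_v,p\rangle$, and we conclude as before.

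By Lemma 7, every minimum-weight tree contains the $K$ binary trees and joins each root to the cluster. One such tree has a path through the cluster, with one root attached to each of its nodes. It is feasible and makes (4) tight. So every optimum tree has minimum weight and contains $K$ long edges from the origin.

There are finitely many trees, so the conclusion survives a small perturbation that separates the cluster nodes. Finally $K=\Theta((9/8)^H)$ and $n=K2^{H+1}$, and $\log(9/8)/\log(9/4)>1/7$. □

The paths from the cluster to the leaves have $H+1$ edges. So the exponential dependence on $h$ in Lemma 5 is necessary even for uniform bounds. The Crossing Lemma of [2], extended to $\mathbb R^{23}$, also fails if the number of length scales is unrestricted.

**REMARK 2** For $k\ge5$ and polynomial aspect ratio, the degree-3 problem is at least as hard as Hamiltonian Path in induced subgraphs of $\mathbb Z^k$. For that problem, de Berg et al. [5] rule out time $2^{o(n^{1-1/k})}$ under ETH. We adapt the pendant-point idea of [14].

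Given a connected induced subgraph with $n$ vertices, one of them at the origin, add for each vertex $v$ the point $(1+\epsilon)v+\frac{2.1}k(1,\dots,1)$. Here $\epsilon$ is a small constant divided by $n$. At $\epsilon=0$, this point has squared distance $4.41/k<1$ from $v$, and at least $1+0.21/k$ from every other lattice point. For $\epsilon>0$, the new points are more than 1 apart. So the MSTs consist of the pendant edges and a spanning tree of the subgraph. One of them has maximum degree at most 3 exactly when the subgraph has a Hamiltonian path.

## 5 Conclusions

For arbitrary aspect ratio and bounds at least 3, we have not determined the best exponent. The constant 77 is surely far from optimal. Can the exponent $1-1/(77k)$ be improved to $1-1/k$? We also do not know the least dimension in which optimum degree-3 trees violate the packing property.

For bounds in $\{2,3\}$, the number of crossings is settled up to a constant factor. The algorithm loses a further factor $\log\log n$ in the exponent by listing the endpoints of the crossing edges. It would be interesting to remove that factor.
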